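# The Stability Cost of Semantic Focus

Claude

*Autonomous unpublished manuscript*

## Abstract

Ram et al. bound the stability of heavy-hitter sparse attention by assuming a gap between the selected and the discarded scores, an assumption that some queries violate. We determine how far this guarantee can be improved by any change to the assumption, the mask or the attention weights. Consider a rule that receives $L$ independent Gaussian scores and, except with probability $\rho$, attends to at most $k\ll L$ keys with a high average score. We prove that the best possible $\ell_1$ stability constant is

$$\Theta\Big(\frac{\sqrt{\log (L/k)}}{k}\,\rho^{-1/k}\Big).$$

The lower bound requires no symmetry, monotonicity or smoothness, and top-$k$ sparsemax attains it. For a masked softmax the optimum is $\Theta(\sqrt{\log(L/k)}/\rho)$, however the mask is chosen. On $n$ queries, the constant of a masked softmax thus grows linearly in $n$, while the optimal growth is $n^{1/k}$. We also prove an exact limit law: on long sequences the support size of sparsemax is one plus a Poisson variable, and no equally stable and equally focused rule has smaller exponential moments of its support size.

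## 1 Introduction

Attention turns the query-key scores of a token into a probability vector over the keys. Input-dependent sparse attention keeps only a few keys with high scores, the *heavy-hitters*, which it finds by sorting [2], hashing [3] or clustering [4]. Ram et al. [1] observed that top-$k$ attention can also shorten training. They proposed an explanation through the input-stability of the masked softmax, which controls their Lipschitz bound on the training loss.

Their Theorem 5 gives the stability constant $\xi=(e^{\delta}/k)(1+1/\Delta)$. Here the *semantic dispersion* $\delta$ bounds the range of the selected scores, and the *semantic separation* $\Delta$ is a gap that every query must leave between its selected and discarded scores. Such a gap cannot be taken for granted. In their trained models, its 5th percentile lies between 0.002 and 0.011. A larger $\Delta$ gives a better constant for fewer queries, so the theorem describes a trade-off between stability and the probability that the guarantee fails to apply.

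**Contributions.** We ask: *what is the best such trade-off, over all sparse mechanisms that focus on high scores?* For Gaussian scores we answer this up to absolute constants.

- (§5.2) **Changing the mask or the assumption does not help.** A focused masked softmax whose guarantee fails with probability $\rho$ has $\xi=\Omega(\sqrt{\log(L/k)}/\rho)$. Top-$k$ attention with semantic separation attains this.
- (§5.3) **Changing the weights helps, by an amount that we determine.**
  - Our main result is that every focused $k$-sparse rule has $\xi=\Omega(k^{-1}\sqrt{\log(L/k)}\,\rho^{-1/k})$.
  - Top-$k$ sparsemax matches this bound, even when the score means are adversarial.
  - The same results give the optimal order of the parameter stability $\lambda_W$ of [1].
- (§5.4) **Sparsemax is exactly extremal on long sequences.** Among focused rules that are stable everywhere, it minimizes every exponential moment of the support size. Among those that are gradients of convex functions, it also minimizes every tail probability.

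**Outline.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives two motivating examples, Section 5 states the results, and Section 6 concludes. The appendix contains the limitations and all proofs.

## 2 Related Work

We discuss the stability of attention, sparse replacements for the softmax, and the sources of our tools.

**Stability of attention.** Lipschitz constants of full attention are studied by Kim et al. [5] and Castin et al. [6]. Emadi [7] computes the $\ell_\infty\to\ell_1$ norm of the softmax Jacobian, which is at most 1. Ram et al. [1] give upper bounds for fixed and heavy-hitter masks. For top-$k$ expert routing, Tran Huu et al. [12] show that the $\epsilon$-neighborhood of an $(m+1)$-fold tie has volume of order $\epsilon^m$, and they restore continuity by activating extra experts near ties.

These works analyze specific mechanisms. Our main lower bound holds for all mechanisms, including those whose discontinuities lie far from any tie.

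**Sparse alternatives to the softmax.** Sparsemax is due to Martins and Astudillo [8]. Its top-$k$ version is the sparse simplex projection of Kyrillidis et al. [9], used by Correia et al. [10]. The closest lower bounds are those of Epasto et al. [11], who study the Lipschitz constants of maps to the simplex that attend within $\delta$ of the maximum score.

The maps in [11] may use all $L$ keys when the scores are close, and they are Lipschitz everywhere. We impose a budget of $k$ keys, show that an exceptional set is then unavoidable, and determine its probability. We claim no new mechanism. The contribution is the optimality of an existing one.

**Topological and Gaussian tools.** The qualitative obstruction is of Knaster–Kuratowski–Mazurkiewicz type [13], and the exponent $k$ is analogous to the codimension in Gromov's waist inequality [14]. Nonlinear shifts of Gaussian measure, including their use with degree theory, are classical [15]. We combine such a shift with Dugundji's extension [16] and a Whitney-type covering. The covering takes place inside coordinate slices of dimension at most $k$, which keeps the loss independent of $L$.

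## 3 Problem Setup

**Notation.** Let $S_L$ be the probability simplex in $\mathbb R^L$. For $z\in\mathbb R^L$, the sorted entries are $z_{(1)}\ge\dots\ge z_{(L)}$, and $z_S$ is the restriction to an index set $S$. The standard Gaussian measure is $\gamma$, with density $\varphi$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_{2,1}$ is the sum of the Euclidean column norms. Given $1\le k<L$, put

$$\kappa=\sqrt{\log(eL/k)},\qquad K=\lceil\sqrt{kL}\,\rceil .$$

**Attention rules.** We treat a mechanism and the assumption under which it is analyzed as one object.

> **Definition 1.** A *rule* is a Borel set $G\subseteq\mathbb R^L$ of admissible scores together with a map $p:G\to S_L$. Its *failure probability* is $\rho=1-\gamma(G)$. Its *stability constants* $\xi,\zeta\in[0,\infty]$ are the least numbers such that, for all $z,\bar z\in G$,
> $$\|p(z)-p(\bar z)\|_1\le\xi\|z-\bar z\|_1,\qquad \|p(z)-p(\bar z)\|_1\le\zeta\|z-\bar z\|_\infty .$$

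The constant $\xi$ is that of [1, Definition 1], and $\xi\le\zeta$. In [1], the set $G$ consists of the scores with dispersion at most $\delta$ and separation at least $\Delta$. Nothing is required outside $G$.

> **Definition 2.** A rule is *$k$-sparse* if $p(z)$ has at most $k$ nonzero entries for all $z\in G$. It is *focused* if $\langle z,p(z)\rangle\ge z_{(K)}$ for all $z\in G$. It is a *masked softmax* if each $p(z)$ is the softmax of $z$ over some set $S(z)$, extended by zeros.

Focus is a weak requirement. With $k=4$ and $L=10^6$, the average attended score need only reach the 2000th largest score.

**Self-attention.** For tokens $X\in\mathbb R^{d\times L}$, let $\mathsf A_{W,V}(X)=VX\,p(X^\top WX)$, with $p$ applied to each column.

**Scores.** Independent Gaussian scores arise when a fixed query meets i.i.d. standard Gaussian keys. A mechanism may also use random seeds and the key components orthogonal to the query. These are independent of $z$, and for some value of them the conditional failure probability is at most the overall one. Our lower bounds therefore apply to such mechanisms too.

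## 4 Motivating Observations

Two examples explain the form of the results.

> **Observation 1.** A top-$k$ mask jumps when two scores tie. Weights that fade to zero exceed their budget only when $k+1$ scores nearly tie.

For $\theta>0$, sparsemax is defined by

$$p^\theta_j(z)=(z_j-b)_+/\theta,$$

where $b$ makes the entries sum to one. It is $k$-sparse exactly on

$$G_\theta=\Big\{z:\ \sum_{i\le k}\big(z_{(i)}-z_{(k+1)}\big)\ge\theta\Big\},$$

where it agrees with top-$k$ sparsemax. Leaving $G_\theta$ requires $k$ gaps to be small at once. This suggests a failure probability of order $\theta^k$, compared with order $\Delta$ for semantic separation.

> **Observation 2.** A global token restores continuity by occasionally giving up focus.

Give the best key the weight $\min\{1,(z_{(1)}-z_{(2)})/\epsilon\}$, and add the remainder to key 1. This map is 2-sparse and Lipschitz on all of $\mathbb R^L$, but near a tie it may attend to a low score. A general lower bound must therefore allow any of sparsity, focus and stability to fail. Definition 1 counts all three kinds of failure in $\rho$.

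## 5 Theoretical Understanding

We first relate the stability of a rule to that of self-attention. We then treat masks, general sparse rules, and the limit of long sequences. Throughout, $c_0>0$ is a sufficiently small absolute constant.

### 5.1 From Score Stability to Attention Stability

Let $\lambda_W$ be the least constant such that

$$\|\mathsf A_{W,V}(X)-\mathsf A_{\bar W,V}(X)\|_{2,1}\le\lambda_W\|W-\bar W\|$$

whenever the tokens have norm at most $\Xi$, $\|V\|\le\Upsilon$, and all columns of both score matrices lie in $G$. This constant enters the loss bound of [1], and $\zeta$ determines it (see proof in Appendix B.2).

> **Lemma 1.** For $d\ge4$, every rule satisfies $\frac18\Upsilon L\Xi^3\zeta\le\lambda_W\le\Upsilon L\Xi^3\zeta$.

### 5.2 Role of the Mask

Among masks, the mechanism and the separation assumption of [1] are optimal (see proof in Appendix B.3).

> **Theorem 1.**
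>
> (i) Every masked softmax with $\xi<\infty$ satisfies
> $$\rho\cdot\max\{\xi,2\}\ \ge\ \int_G\big(\langle z,p(z)\rangle-2\big)\,d\gamma .$$
>
> (ii) If it is also focused, $k\le c_0L$ and $\rho\le\frac12$, then $\xi\ge\kappa/(10\rho)$.
>
> (iii) For all $k<L$ and $\rho\in(0,1)$, top-$k$ softmax on a set $\{z_{(k)}-z_{(k+1)}\ge\Delta\}$ has failure probability at most $\rho$ and
> $$\xi\le3+\big(2+\sqrt{2\log(L/k)}\big)/\rho .$$

Parts (i) and (ii) do not restrict the size of the mask. Keeping more keys cannot remove the factor $1/\rho$ as long as the rule stays focused.

### 5.3 Role of Sparsity

We now allow arbitrary weights. This is our main result (see proof in Appendix C).

> **Theorem 2.** There is an absolute constant $c>0$ such that the following holds for all $1\le k\le c_0L$. Every focused $k$-sparse rule with $\rho\le\frac12$ satisfies
> $$\min\{k\xi,\zeta\}\ \ge\ c\,\kappa\,\rho^{-1/k}.$$
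> In particular, both constants are infinite if $\rho=0$.

The proof raises the attended scores of every admissible input by a large amount, and tapers this shift to zero just outside $G$. By Brouwer's theorem the resulting map is onto. Focus forces the image of $G$ into the far Gaussian tail, so the image of the exceptional set must cover most of the measure. Only $k$ coordinates move at a time, and we show that this expands the measure by at most $O(k\xi/\kappa)^k$.

The bound is attained (see proof in Appendix D.1).

> **Theorem 3.** For all $k<L$, the rule $(G_\theta,p^\theta)$ is focused and $k$-sparse, with $\xi\le2/\theta$ and $\zeta\le2k/\theta$. For every $\mu\in\mathbb R^L$ and $z\sim N(\mu,I)$,
> $$\Pr[z\notin G_\theta]\le\frac{(2e\kappa\theta)^k}{k!}.$$
> Hence $\theta=k\rho^{1/k}/(15\kappa)$ gives failure probability at most $\rho$ and $\max\{k\xi,\zeta\}\le30\,\kappa\,\rho^{-1/k}$.

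With Lemma 1, the optimal $\lambda_W$ is $\Theta(\Upsilon L\Xi^3\kappa\rho^{-1/k})$. A Lipschitz bound on the training loss uses its assumption at every query of the training set, which leads to the following consequence.

> **Corollary 1.** Let $k\le c_0L$. Require that $n$ independent standard Gaussian score vectors are all admissible with probability at least $\frac12$. The optimal $\xi$ is $\Theta(\kappa n)$ among focused masked softmax rules, and $\Theta(\kappa n^{1/k}/k)$ among focused $k$-sparse rules.

Indeed, $(1-\rho)^n\ge\frac12$ forces $\rho\le\min\{\frac12,\frac1n\}$, and $\rho=\frac1{2n}$ suffices by a union bound.

**Table 1.** Optimal stability constant $\xi$ of focused rules.

| Class | Failure probability $\rho$ | $n$ queries | Attained by |
|---|---|---|---|
| Masked softmax | $\Theta(\kappa/\rho)$ | $\Theta(\kappa n)$ | top-$k$ softmax |
| All $k$-sparse rules | $\Theta(\kappa\rho^{-1/k}/k)$ | $\Theta(\kappa n^{1/k}/k)$ | top-$k$ sparsemax |

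A budget of order $\log n$ keys is thus necessary and sufficient for $n$ queries to cost only a constant factor more than one.

Full softmax has $\zeta\le1$ on all of $\mathbb R^L$ [7]. Once $L/k$ is large, every focused sparse rule in this model therefore has a larger $\lambda_W$ than full attention. The opposite ordering in [1, Corollary 1] compares upper bounds, and here it does not carry over to the true constants.

### 5.4 Exact Optimality of Sparsemax

If a rule is stable everywhere and only its sparsity may fail, we can identify the constants as well (see proof in Appendix D.2).

> **Theorem 4.** Fix $\nu>0$, and let $\theta=\nu/\sqrt{2\log L}$ and $z\sim\gamma$. Let $p_L:\mathbb R^L\to S_L$ be $(1/\theta)$-Lipschitz in some norm, the same for inputs and outputs. Suppose that $\langle z,p_L(z)\rangle/\sqrt{2\log L}\to1$ in probability, and let $N_L$ be the support size of $p_L(z)$.
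>
> (i) For every $x\ge1$,
> $$\liminf_{L\to\infty}\ \mathbb E\,x^{N_L-1}\ge e^{\nu(x-1)}.$$
>
> (ii) If each $p_L$ is the gradient of a convex function, then for every $k\ge1$,
> $$\liminf_{L\to\infty}\ \Pr[N_L>k]\ge\Pr[\mathrm{Poisson}(\nu)\ge k].$$
>
> (iii) Sparsemax $p^\theta$ satisfies the hypotheses in the Euclidean norm and attains equality in (i) and (ii).

Part (ii) covers every regularized argmax that meets the hypotheses, that is, every such map $z\mapsto\arg\max_{p\in S_L}\{\langle z,p\rangle-R(p)\}$ with $R$ continuous and strictly convex.

## 6 Conclusion

For Gaussian scores, we have determined how far the heavy-hitter stability guarantee of Ram et al. can be improved. No other mask or assumption improves the order of its dependence on the failure probability. Other weights replace $1/\rho$ by $\rho^{-1/k}/k$, and no focused $k$-sparse rule does better. This suggests an experiment: if stability causes the faster training observed in [1], then top-$k$ sparsemax should show a larger benefit than top-$k$ softmax.

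# Appendix

## A Discussion of Limitations

1. The results concern stability constants. They are not lower bounds on training time or generalization error, and we report no experiments.
2. The lower bounds use independent Gaussian scores and a set $G$ chosen before the scores are drawn. Trained models may have more favorable scores. Theorems 2–4 rescale to any variance, whereas Theorem 1 ties the variance to the softmax temperature.
3. The constants $c$ and $c_0$ are very small, so Theorems 1(ii) and 2 are statements about rates. Theorems 1(i), 1(iii) and 3 hold at all sizes.
4. Lemma 1 takes the worst case over tokens and does not restrict $\|W\|$. The bound on $\lambda_W$ in [1] is also independent of $\|W\|$.
5. We do not know whether Theorem 4(ii) holds for rules that are not gradients.

## B Role of the Mask: Technical Details

### B.1 Preliminaries

We use two standard results [17].

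- **Area formula.** If $T:\mathbb R^m\to\mathbb R^m$ is Lipschitz, $A$ is Borel and $f\ge0$ is Borel, then $\int_{T(A)}f\le\int_Af(Tz)\,|\det DT(z)|\,dz$. Equality holds if $T$ is injective on $A$.
- **Vitali covering.** A family of closed balls with positive, bounded radii in a finite-dimensional normed space has a countable disjoint subfamily whose fivefold enlargements cover the union of the family.

We also use the identity

$$\varphi(z+v)=\varphi(z)\,e^{-\langle z,v\rangle-\|v\|_2^2/2}.\tag{1}$$

**Lemma S1.** *Put $s=\kappa/2$ and $M=2\sqrt{\log L}$. If $k\le c_0L$, then $s\ge14$, $2K\le L$, $M\le4ks$, and*

$$\gamma(z_{(2K)}\ge s)\ge0.9,\qquad\gamma(\|z\|_\infty\le M)\ge0.9 .$$

*Proof.* As $k/L\to0$, we have $s\to\infty$, $K/L\le2\sqrt{k/L}$, and $\gamma(z_1\ge s)=(k/L)^{1/8+o(1)}$. For small $c_0$, the number of scores that are at least $s$ is thus binomial with mean at least $40K$. By Chebyshev's inequality, it is below half its mean with probability at most $0.1$. Next, $\gamma(\|z\|_\infty>M)\le Le^{-M^2/2}=1/L$. Finally, $\log L\le\kappa^2+\log k\le k^2\kappa^2$. ∎

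**Lemma S2.** *Let $z=\mu+g$ with $g\sim\gamma$. Condition on the set $S$ of the $k$ largest scores and on all scores outside $S$. Then the excesses $z_j-z_{(k+1)}$, for $j\in S$, are independent, with densities bounded by*

$$\beta_j:=1+(z_{(k+1)}-\mu_j)_+\le1+(g_j)_+ .$$

*Proof.* Under this conditioning, the $g_j$ with $j\in S$ are independent Gaussians conditioned to exceed $v_j=z_{(k+1)}-\mu_j$. If $v_j\le0$, the density is at most $2/\sqrt{2\pi}<1$. If $v_j>0$, it is at most the Gaussian hazard rate at $v_j$, which is at most $1+v_j$. ∎

### B.2 Proof of Lemma 1

Replacing $W$ by $\bar W$ changes each score by at most $\Xi^2\|W-\bar W\|$. Each of the $L$ output columns therefore changes by at most $\Upsilon\Xi\cdot\zeta\,\Xi^2\|W-\bar W\|$, which is the upper bound.

For the lower bound, take distinct $z,\bar z\in G$. Put $\epsilon=\|\bar z-z\|_\infty$, $m=1+\|z\|_\infty$ and $v_j=\operatorname{sign}(p_j(z)-p_j(\bar z))$. Define

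$$X_{:j}=\frac\Xi2\Big(1,\ \frac{z_j}m,\ \frac{\bar z_j-z_j}\epsilon,\ v_j\Big),\qquad V=\Upsilon e_4e_4^\top,$$

$$W=\frac{4m}{\Xi^2}e_2e_1^\top,\qquad\bar W=W+\frac{4\epsilon}{\Xi^2}e_3e_1^\top .$$

Every score column is $z$ under $W$ and $\bar z$ under $\bar W$. The outputs differ by $\frac12L\Upsilon\Xi\|p(z)-p(\bar z)\|_1$, and $\|W-\bar W\|=4\epsilon/\Xi^2$. Now take the supremum over $z,\bar z$. ∎

### B.3 Proof of Theorem 1

**(i)** Take $0<t<1/\max\{\xi,2\}$. The map $T(z)=z-tp(z)$ is injective on $G$, because $t\xi<1$. On the part of $G$ with a given mask, it agrees with a smooth map whose derivative is $I-t(\operatorname{diag}p-pp^\top)$. The matrix in parentheses is positive semidefinite with trace at most 1, so the determinant is at least $1-t$.

Use the area formula, (1), and the bound $(1-t)e^{-t^2/2}\ge e^{-2t}$ for $t\le\frac12$:

$$1\ge\gamma(T(G))\ge\int_Ge^{t(\langle z,p\rangle-2)}\,d\gamma\ge1-\rho+t\int_G(\langle z,p\rangle-2)\,d\gamma .$$

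Let $t$ increase to $1/\max\{\xi,2\}$.

**(ii)** Lemma S1 gives $\gamma(G\cap\{z_{(K)}\ge s\})\ge0.4$. At least $L/2$ scores are at most $z_{(K)}$, so its negative part satisfies $\mathbb E(z_{(K)})_-\le\frac2L\sum_j\mathbb E(z_j)_-\le0.8$. By focus, the integral in (i) is at least $0.4s-2.8\ge s/5>1$. Since $2\rho\le1$, part (i) gives $\rho\xi\ge s/5=\kappa/10$.

**(iii)** Let $z,\bar z$ be $\Delta$-separated, with top-$k$ sets $S,\bar S$. Match each $i\in S\setminus\bar S$ with a distinct $j\in\bar S\setminus S$, and put

$$\epsilon_{ij}=|z_i-\bar z_i|+|z_j-\bar z_j|\ \ge\ (z_i-z_j)+(\bar z_j-\bar z_i)\ \ge\ 2\Delta .$$

Swap the matched entries of $\bar z$ to obtain $z'$, whose top-$k$ set is $S$. For a matched pair,

$$|z_i-z'_i|=|\max\{z_i,z_j\}-\max\{\bar z_i,\bar z_j\}|\le\epsilon_{ij}.$$

The columns of the softmax Jacobian have $\ell_1$ norm $2p_j(1-p_j)\le1$, so $\|p(z)-p(z')\|_1\le\|z-\bar z\|_1$.

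Next, $\|p(z')-p(\bar z)\|_1=2\sum_{j\in\bar S\setminus S}p_j(\bar z)$. The smallest selected weight is at most $1/k$, and $1-e^{-x}\le x$. Hence

$$p_j(\bar z)\le\frac1k+\bar z_j-\bar z_{(k)}\le\Big(\frac1{2k\Delta}+1\Big)\epsilon_{ij}.$$

Adding the two estimates gives $\xi\le3+1/(k\Delta)$.

Let $v=\sqrt{2\log(L/k)}$. By Lemma S2, separation fails with probability at most

$$\Delta\,\mathbb E\sum_{j\in S}\big(1+(z_j)_+\big)\le\Delta\big(k+kv+L\,\mathbb E(z_1-v)_+\big)\le k\Delta(2+v).$$

Choose $\Delta=\rho/(k(2+v))$. ∎

## C Role of Sparsity: Technical Details

This appendix proves Theorem 2. Let $s$ and $M$ be as in Lemma S1, and define

$$\|v\|_\star=\max\{\|v\|_\infty,\ \|v\|_1/k\},\qquad\Lambda=\min\{k\xi,\zeta\},\qquad a=\Lambda/s .$$

We may assume $\Lambda<\infty$. On $G$ we then have

$$\|p(z)-p(\bar z)\|_1\le\Lambda\|z-\bar z\|_\star .$$

Extending $p$ by continuity preserves all hypotheses and does not increase $\rho$, so we may assume that $G$ is closed.

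Let $G_S$ be the part of $G$ where $p$ has support $S$. An *$S$-slice* is an affine subspace obtained by fixing the coordinates outside $S$. When $|S|\le k$, the distances given by $\|\cdot\|_\star$ and $\|\cdot\|_\infty$ agree within each $S$-slice.

### C.1 A bound at constant failure probability

**Lemma S3.** $a\ge1/5$.

*Proof.* Let $t=2/s$. We may assume $t\Lambda<1$. Since $\|\cdot\|_\star\le\|\cdot\|_1$, the map $z\mapsto z-tp(z)$ is injective on $G$. On $G_S$ it preserves each $S$-slice.

Extend $p_S$ from the intersection of $G_S$ with a slice to a Lipschitz map on that slice. Almost every point of the intersection is a density point at which the extension is differentiable. At such a point, the derivative $D$ satisfies $\|D\|_{\infty\to1}\le\Lambda$, and therefore $\|D^m\|_{\infty\to1}\le\Lambda^m$. Averaging $\varepsilon^\top D^m\varepsilon$ over sign vectors $\varepsilon$ gives $|\operatorname{tr}D^m|\le\Lambda^m$. Consequently,

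$$\det(I-tD)=\exp\Big(-\sum_{m\ge1}\frac{t^m\operatorname{tr}D^m}m\Big)\ge1-t\Lambda .$$

Apply the area formula in each slice, integrate over the slices, and sum over $S$. By injectivity, (1), focus and Lemma S1,

$$1\ge(1-t\Lambda)\int_Ge^{t\langle z,p\rangle-t^2/2}\,d\gamma\ge0.4\,e^{3/2}(1-t\Lambda).$$

Thus $t\Lambda\ge0.4$, which is the claim. ∎

### C.2 A continuous sparse extension

Let $h(z)$ be the $\star$-distance from $z$ to $G$. The open sets $\{z\notin G:\|z-g\|_\star<2h(z)\}$, for $g\in G$, cover the complement of $G$. Take a locally finite partition of unity $(\psi_g)$ subordinate to this cover. Following Dugundji, set $\tilde p=\sum_g\psi_g\,p(g)$ outside $G$ and $\tilde p=p$ on $G$.

Each $\tilde p(z)$ is a convex combination of values $p(g)$ with $\|g-z\|_\star\le2h(z)$. Hence, for all $z,x\in\mathbb R^L$,

$$\|\tilde p(z)-\tilde p(x)\|_1\le\Lambda\big(2h(z)+2h(x)+\|z-x\|_\star\big).\tag{2}$$

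Taking $x\in G$ shows that $\tilde p$ is continuous at the points of $G$, so it is continuous everywhere.

If $g$ is a nearest point of $G$ to $z$, then (2) gives $\|\tilde p(z)-p(g)\|_1\le3\Lambda h(z)$. The set

$$H(z)=\{j:\tilde p_j(z)>3\Lambda h(z)\}$$

is thus contained in the support of $p(g)$, and $|H(z)|\le k$. Define

$$q_j(z)=\big(\tilde p_j(z)-8\Lambda h(z)\big)_+ .$$

The map $q$ is continuous, is $k$-sparse everywhere, and equals $p$ on $G$. Treating the coordinates inside and outside the support of $p(g)$ separately gives

$$0\le q\le\tilde p,\qquad\|\tilde p(z)-q(z)\|_1\le(8k+3)\Lambda h(z)\le11k\Lambda h(z).\tag{3}$$

### C.3 A surjective shift

Let $r=1/(100k^2\Lambda)$. By Lemma S3, $r\le1/(20k^2s)$. Fix $J>0$, and define

$$u(z)=\min\Big\{J,\ \Big(\log\frac r{h(z)}\Big)_+\Big\},\qquad t(z)=\frac{4u(z)}s,\qquad T(z)=z+t(z)\,q(z),$$

with $u=J$ on $G$. These maps are continuous.

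For any $y$, the map $z\mapsto y-t(z)q(z)$ sends the closed Euclidean ball of radius $4J/s$ around $y$ into itself. By Brouwer's theorem it has a fixed point, so $T$ is onto. Put

$$Y=\{y:\ y_{(2K)}\ge s,\ \|y\|_\infty\le M\},\qquad\Omega=T^{-1}(Y).$$

Then $\Omega$ is closed, and Lemma S1 gives

$$\gamma(T(\Omega))=\gamma(Y)\ge0.8 .\tag{4}$$

The map $T$ raises at most $k\le K$ coordinates and lowers none. Every $z\in\Omega$ therefore satisfies

$$z_{(K)}\ge s,\qquad z_{(1)}\le M,\qquad\|z\|_\infty\le M+t(z).\tag{5}$$

**Lemma S4.** *If $z\in\Omega$ and $h(z)<r$, then $\langle z,q(z)\rangle\ge s/2$ and $\varphi(Tz)\le e^{-2u(z)}\varphi(z)$.*

*Proof.* Each $g$ that contributes to $\tilde p(z)$ has $\|g-z\|_\infty\le2r$. By focus,

$$\langle z,p(g)\rangle\ge g_{(K)}-2r\ge s-4r .$$

Using (3), (5) and $M\le4ks$, we get

$$\langle z,q(z)\rangle\ge s-4r-11k\Lambda rM\ge s-4r-0.44s\ge s/2 .$$

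The second claim follows from (1). ∎

### C.4 Expansion near the admissible set

For $1\le|S|\le k$, define

$$A_S=\{z\in\Omega:\ 0<h(z)<r,\ \operatorname{supp}q(z)=S\},\qquad E_S=\{x\notin G:\ S\subseteq H(x)\}.$$

The set $E_S$ is open. The set $A_S$ is $\sigma$-compact, and so is its image under $T$.

**Lemma S5.** $\gamma(T(A_S))\le840\,k^3(2400a)^k\,\gamma(E_S)$.

*Proof.* On $A_S$, the map $T$ preserves $S$-slices. By Fubini's theorem it suffices to prove the inequality for integrals of $\varphi$ within one slice. Fix a slice, let $m=|S|$, and write $\operatorname{vol}$ for its Lebesgue measure.

Around each point $z_0\in A_S$ of the slice, take the closed cube in the slice with $\ell_\infty$ radius $h(z_0)/10$. Vitali's lemma selects disjoint cubes whose fivefold enlargements cover all these points. Fix a selected cube $B$, with center $z_0$ and enlargement $\hat B$, and write

$$h_0=h(z_0),\qquad u_0=u(z_0),\qquad t_+=4(u_0+1)/s .$$

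On $\hat B$ we have $h_0/2\le h\le3h_0/2$. Hence $|u-u_0|\le\log2$ and $t\le t_+$ there.

*Step 1: $B\subseteq E_S$.* For $x\in B$ we have $0.9h_0\le h(x)\le1.1h_0$, so $x\notin G$. By (2), each $j\in S$ satisfies

$$\tilde p_j(x)>8\Lambda h_0-4.3\Lambda h_0>3\Lambda h(x).$$

*Step 2: the volume of the image.* Put

$$R=h_0(k+6\Lambda t_+)=h_0\big(k+24a(u_0+1)\big).$$

For $z\in\hat B\cap A_S$ we can write

$$T(z)_S=(z_0)_S+t(z)\,\tilde p(z_0)_S-8\Lambda t(z)h(z)\,\mathbf 1_S+w(z),\tag{6}$$

where $w(z)=(z-z_0)_S+t(z)\big(\tilde p(z)-\tilde p(z_0)\big)_S$. By (2),

$$\|w(z)\|_1\le kh_0/2+5.5\,\Lambda t_+h_0\le R .$$

The second and third terms of (6) each range over a line segment. As a function of $h$, the quantity $u$ has slope at most $e^u/r$ in absolute value. So $|u-u_0|\le h_0e^{u_0}/r$ on $\hat B$, and the first segment has $\ell_1$ length at most

$$\frac{8h_0e^{u_0}}{sr}=800k^2a\,h_0e^{u_0}\le34k^2e^{u_0}R .$$

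The second segment has $\ell_1$ length at most $12k\Lambda t_+h_0\le2kR$.

Take an $R$-net of each segment. This covers $T(\hat B\cap A_S)$ by at most

$$(34k^2e^{u_0}+1)(2k+1)\le105k^3e^{u_0}$$

$\ell_1$ balls of radius $3R$. Each ball has volume $(6R)^m/m!$, while $\operatorname{vol}B=(h_0/5)^m$. Since $R/h_0\ge k\ge m$, the ratio of these volumes satisfies

$$\frac{(30R/h_0)^m}{m!}\le\frac{(30R/h_0)^k}{k!}\le\Big(\frac{30eR}{kh_0}\Big)^k .$$

Lemma S3 gives $1\le5a$, so $R/(kh_0)\le29a(1+u_0/k)$. The ratio is thus at most $(2400a)^ke^{u_0}$, and

$$\operatorname{vol}T(\hat B\cap A_S)\le105k^3(2400a)^k\,e^{2u_0}\operatorname{vol}B .\tag{7}$$

*Step 3: the density on the image.* Let $z\in\hat B\cap A_S$ and $x\in B$. They differ in at most $k$ coordinates, by at most $h_0$ in each. By (1) and (5),

$$\log\frac{\varphi(z)}{\varphi(x)}\le(M+t_+)kh_0+kh_0^2 .$$

Since $h_0\le re^{-u_0}$, the terms on the right satisfy

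$$Mkh_0\le\frac1{25a}\le0.2,\qquad t_+kh_0\le\frac{4kr}s\le0.01,\qquad kh_0^2\le0.01 .$$

So $\varphi(z)\le2\varphi(x)$. Combining this with Lemma S4 and $u(z)\ge u_0-\log2$ gives

$$\varphi(Tz)\le8e^{-2u_0}\min_B\varphi .\tag{8}$$

When we multiply (7) by (8), the dependence on $u_0$ cancels:

$$\int_{T(\hat B\cap A_S)}\varphi\ \le\ 840k^3(2400a)^k\int_B\varphi .$$

Sum over the selected cubes, which are disjoint and lie in $E_S$. ∎

### C.5 Proof of Theorem 2

Split $\Omega$ into three parts according to the value of $h$.

- **Where $h\ge r$,** the map $T$ is the identity and the points lie outside $G$. The image has measure at most $\rho$.
- **Where $0<h<r$,** Lemma S4 gives $q\ne0$, so the sets $A_S$ cover this part. Since $|H(x)|\le k$, each point outside $G$ lies in at most $2^k$ of the sets $E_S$. By Lemma S5, the image has measure at most $840k^3(4800a)^k\rho$.
- **Where $h=0$,** we have $T(z)=z+(4J/s)p(z)$. On $G_S$, this map preserves $S$-slices and is $(1+4Ja)$-Lipschitz within them for $\|\cdot\|_\infty$. Its Jacobian in a slice is thus at most $(1+4Ja)^k$ almost everywhere. By the area formula and Lemma S4, the image has measure at most $(1+4Ja)^ke^{-2J}$.

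Insert these bounds in (4) and let $J\to\infty$. The third bound vanishes, and the first two do not depend on $J$. Since $4800a\ge1$, we obtain

$$0.8\le841\,k^3(4800a)^k\rho .$$

In particular, $\rho>0$. The quantity $(841k^3/0.8)^{1/k}$ is bounded over $k\ge1$, so $a\ge c'\rho^{-1/k}$ for an absolute constant $c'>0$. The theorem follows from $\Lambda=a\kappa/2$. ∎

## D Optimality of Sparsemax: Technical Details

### D.1 Proof of Theorem 3

On $G_\theta$, the support lies among the $k$ largest scores, so the rule is $k$-sparse and focused. Let $z,\bar z$ have thresholds $b,\bar b$, and assume by symmetry that $b\ge\bar b$. Both outputs sum to one, so

$$\|p^\theta(z)-p^\theta(\bar z)\|_1=2\sum_j\big(p^\theta_j(z)-p^\theta_j(\bar z)\big)_+\le\frac2\theta\sum_{j\in\operatorname{supp}p^\theta(z)}|z_j-\bar z_j| .$$

This gives both stability bounds.

We have $z\notin G_\theta$ exactly when the $k$ excesses of Lemma S2 sum to less than $\theta$. That region has volume $\theta^k/k!$, so

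$$\Pr[z\notin G_\theta]\le\frac{\theta^k}{k!}\ \mathbb E\max_{|S|=k}\prod_{j\in S}\big(1+(g_j)_+\big).$$

Let $\alpha=\kappa^2\ge1$. Then $\binom Lk\le e^{k\alpha}$ and $(\mathbb E|g_1|^\alpha)^{1/\alpha}\le\sqrt\alpha=\kappa$. Bound the maximum by the $\ell_\alpha$ norm over all $S$, and apply Jensen's inequality. The expectation is at most

$$\binom Lk^{1/\alpha}(1+\kappa)^k\le(2e\kappa)^k .$$

The last claim of the theorem follows from $k!\ge(k/e)^k$ and $2e^2<15$. ∎

### D.2 Proof of Theorem 4

We drop the subscript $L$. With $b=\sqrt{2\log L}$ and fixed $C>0$, Jensen's inequality gives, for large $L$,

$$\mathbb Ee^{C\|z\|_\infty/b}\le\big(\mathbb Ee^{b\|z\|_\infty}\big)^{C/b^2}\le(2L^2)^{C/b^2}=O(1).$$

Since $|\langle z,p\rangle|\le\|z\|_\infty$, this provides uniform integrability. Hence, for every real $v$,

$$e^{v\theta\langle z,p\rangle}\to e^{v\nu}\quad\text{in mean.}\tag{9}$$

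At a point of differentiability, $\nabla p_j=0$ whenever $p_j=0$, and $\sum_j\nabla p_j=0$. So $\theta Dp$ has rank at most $N-1$. By the Lipschitz hypothesis, its eigenvalues have modulus at most 1.

**(i)** For $v\ge0$, the map $z\mapsto z+v\theta p(z)$ is onto by Brouwer's theorem. Its Jacobian is at most $(1+v)^{N-1}$ in absolute value. The area formula and (1) give

$$1\le\mathbb E\big[(1+v)^{N-1}e^{-v\theta\langle z,p\rangle}\big].$$

Take $\alpha>1$ and $1+v=x^{1/\alpha}$. By Hölder's inequality and (9),

$$\liminf\ \mathbb E\,x^{N-1}\ge\exp\big(\alpha\nu(x^{1/\alpha}-1)\big).$$

Let $\alpha$ decrease to 1.

**(ii)** Now $\theta Dp$ is almost everywhere symmetric, with eigenvalues $\sigma_i\in[0,1]$. Given $z$, let $Z$ be a sum of independent Bernoulli variables with means $\sigma_i$. The rank bound gives $Z\le N-1$.

For $0<v<1$, the map $z\mapsto z-v\theta p(z)$ is a bijection by the contraction principle. Its Jacobian is $\prod_i(1-v\sigma_i)=\mathbb E[(1-v)^Z\mid z]$. Therefore

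$$1=\mathbb E\Big[(1-v)^Z\exp\big(v\theta\langle z,p\rangle-v^2\theta^2\|p\|_2^2/2\big)\Big].$$

By (9) and $\theta\to0$, we get $\mathbb E(1-v)^Z\to e^{-v\nu}$ for all $v\in(0,1)$. Thus $Z$ converges in law to $\mathrm{Poisson}(\nu)$. The claim follows from $N-1\ge Z$.

**(iii)** Sparsemax is the Euclidean projection of $z/\theta$ onto $S_L$, so it is $(1/\theta)$-Lipschitz. It is the gradient of the convex function $z\mapsto\max_{p\in S_L}\{\langle z,p\rangle-\theta\|p\|_2^2/2\}$. It satisfies $z_{(1)}-\theta\le\langle z,p^\theta(z)\rangle\le z_{(1)}$, and $z_{(1)}/\sqrt{2\log L}\to1$ in probability. All hypotheses therefore hold.

Almost everywhere, $\theta Dp^\theta$ is the orthogonal projection onto the zero-sum vectors carried by the support of $p^\theta$. Hence $Z=N-1$, which gives equality in (ii). For $L\ge3$ we have $\kappa\theta\le\nu$ for every $k<L$, so Theorem 3 gives $\Pr[N>k]\le(2e\nu)^k/k!$. The variables $x^{N-1}$ are thus uniformly integrable, which gives equality in (i). ∎
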